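\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\probn}{\mathbf{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Lq}[2]{\left\|#1\right\|_{L^{#2}}}

\title{The sample complexity of sample average approximation with heavy tails\\[4pt]
\large Sharp bounds for convex programs and a convex remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical sample size estimate for sample average approximation (SAA) is linear in the dimension $d$ and requires sub-Gaussian data. Its heavy-tailed versions assume moments of a random Lipschitz modulus, which may itself grow with $d$. We determine what heavy tails cost without such an assumption. Consider convex programs with $m$ constraints in expectation, whose integrands fluctuate by at most $\sigma$ in $L^q$ at each near-optimal point. For accuracy $\epsilon$ and confidence $1-\delta$, the worst-case sample size of SAA is of order
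\[
\frac{\sigma^2}{\epsilon^2}\Big(d+\log\frac{m+1}{\delta}\Big)+\Big(\frac{d\sigma}{\epsilon}\Big)^{\frac{q}{q-1}}\Big(\frac{m+1}{\delta}\Big)^{\frac1{q-1}},
\]
up to the logarithm of a condition number. In particular, with finite variance SAA needs $d^2$ rather than $d$ scenarios, even for two-stage linear programs at confidence $1/2$. We show that the asymmetry of the near-optimal set determines this loss. We then construct a convex program of polynomial size that attains the sub-Gaussian sample size with finite variance only.
\end{abstract}

\section{Introduction}

Many decision problems under uncertainty are convex programs of the form
\begin{eqnarray}
f^*:=\min_{x\in Y} &&\quad f_0(x)\nonumber\\
\mbox{s.t.}&&\quad f_i(x)\le0,\qquad i=1,\dots,m.\label{problem:ideal}
\end{eqnarray}
Here $Y\subset\re^d$ is convex and each $f_i(x)=\probn F_i(x,\cdot)$ is the mean of a random convex function. The law $\probn$ is known only through an i.i.d.\ sample of scenarios $\xi_1,\dots,\xi_N$.

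\paragraph{Sample average approximation.} The standard method, SAA, solves \eqref{problem:ideal} with $\widehat F_i(x):=\frac1N\sum_{j=1}^NF_i(x,\xi_j)$ in place of $f_i(x)$. We study three questions about it.
\begin{enumerate}
\item How many scenarios make the SAA solutions $\epsilon$-feasible and $\epsilon$-optimal with probability $1-\delta$?
\item How does this number depend on the shape of the problem?
\item Can another convex program do with fewer scenarios?
\end{enumerate}

For light tails, Question 1 has a classical answer \cite{shapiro:nemirovski,shapiro:dent:rus,wang:ahmed}. Suppose the fluctuations of the $F_i$ are sub-Gaussian with parameter $\sigma$ at each point, and that a Lipschitz condition holds. Then it suffices to take
\begin{equation}\label{eq:classical}
N\ge C\,\frac{\sigma^2}{\epsilon^2}\,(d\log\kappa+\log\Lambda),\qquad \Lambda:=\frac{m+1}{\delta},
\end{equation}
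where $\kappa$ is a Lipschitz constant times a diameter, divided by $\epsilon$.

Oliveira and Thompson \cite{OT1,OT2} developed a nonasymptotic theory for heavy tails and stochastic constraints. They showed that, under convexity, only the near-optimal set matters. Liu and Tong \cite{liu:tong} later removed the metric entropy from such bounds, for strongly convex or regularized problems with deterministic constraints. These works replace $\sigma$, which controls one point at a time, by a moment of a random Lipschitz or H\"older modulus, or of the norm of a gradient. Such a quantity controls all directions at once and can hide powers of $d$. For $\langle\xi,x\rangle$ on the Euclidean ball with $\xi$ isotropic, $\sigma^2$ is of order one while the squared modulus has mean $d$. These results therefore leave open whether the linear dependence on $d$ in \eqref{eq:classical} survives heavy tails.

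\subsection{Our contribution}

We show that it does not, and we find what replaces it. Fix $q>1$ and write $q':=q/(q-1)$. Our only probabilistic hypothesis is an $L^q$ bound $\sigma$ at each near-optimal point. The sample complexity of SAA is then governed by
\begin{equation}\label{eq:Nq}
\mathsf N_q:=\frac{\sigma^2}{\epsilon^2}\,(d+\log\Lambda)+\Big(\frac{d\sigma}{\epsilon}\Big)^{q'}\Lambda^{\frac1{q-1}}.
\end{equation}
Theorem \ref{thm:upper} shows that $C_q\mathsf N_q\log\kappa$ scenarios suffice. Here $\kappa$ depends only on the means $f_i$, and no Slater condition is needed. Theorem \ref{thm:lower} shows that $c_q\mathsf N_q$ scenarios are necessary, already for bounded $\kappa$, as long as $m\le e^{d/20}$. When $m=0$, the factor $\log\kappa$ disappears for the optimal value and for a central solution (Theorem \ref{thm:centroid}).

It is well known that heavy tails force a polynomial dependence on $1/\delta$; see \cite{bartl:mendelson}. The new feature of \eqref{eq:Nq} is the factor $d^{q'}$. It is superlinear for every finite $q$, and it is present at constant confidence. For $q>2$, the second term of \eqref{eq:Nq} is at most $d\sigma^2/\epsilon^2$ exactly when $(\sigma/\epsilon)^{q-2}\ge d\Lambda$.

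The main tool is a bound on the order statistics of a sample of convex functions, uniform over a convex body (Lemma \ref{lem:order}). It gives an inequality of Fuk--Nagaev type \cite{fuk:nagaev} that assumes no envelope function.

\subsection{A problem with rare orders}

The source of the factor $d^2$ at $q=2$ is easy to describe. A firm divides one unit of stock $x$ among $d$ components. With probability $1/N$ an order arrives. It needs two random components $I_1,I_2$ and pays $w\min\{x[I_1],x[I_2]\}$. For any fixed $x$ this minimum has second moment at most $1/d^2$, so a variance of $\sigma^2$ allows $w=d\sigma\sqrt N$. If the sample contains one order, the SAA stocks those two components. It then reports a spurious profit of $w/(2N)=d\sigma/(2\sqrt N)$.

The simplex matters in this example. Let $\rho\in[1,d]$ be the Minkowski asymmetry of the near-optimal set. For $q=2$, $m=0$ and bounded $\kappa$, Theorem \ref{thm:shape} shows that the worst-case sample size is of order
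\[
\frac{\sigma^2}{\epsilon^2\delta}\;d\,\min\{d,\rho^2\}.
\]
This answers Question 2 for finite variance. The dependence on $d$ is linear when the near-optimal set is close to an ellipsoid, as at a smooth nondegenerate interior optimum. It can be quadratic when the optimum is a vertex.

\subsection{A convex remedy}

Median-of-means tournaments and trimmed means restore sub-Gaussian behavior in many problems \cite{lugosi:mendelson,oliveira:resende}, but they give up convexity. The closest work is that of Bartl and Mendelson \cite{bartl:mendelson}. They obtain optimal rates for twice differentiable problems with a nondegenerate Hessian and $m=0$, and they raise the question of a tractable procedure.

For Question 3, we replace each $\widehat F_i$ by the convex envelope of an asymmetrically trimmed mean. This gives one convex program of size polynomial in $N$, $m$ and $1/\delta$, which is linear for two-stage linear problems. If the variances are bounded on $Y$, it attains \eqref{eq:classical}. If they are bounded only on the near-optimal set, it still does so for $\Lambda\le d^{O(1)}$ (Theorem \ref{thm:remedy}). We do not obtain a size polynomial in $\log(1/\delta)$.

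\begin{remark}
We add some pointers to the literature. Lower bounds for SAA that are linear in $d$ appear in \cite{shapiro:dent:rus,GJN,feldman}. For uniformly Lipschitz losses on the Euclidean ball, the sample complexity of SAA was found in \cite{CLY}. Other limitations of SAA, relative to instance-wise or local minimax benchmarks, appear in \cite{jiang:pananjady,yang:yuan}. Our bounds do not contain those of \cite{OT1,OT2,liu:tong,bartl:mendelson}, which can be much smaller when a modulus or a gradient has small moments.

Several of our tools have precedents. Comparing a convex body with a homothetic copy goes back to the center of gravity method \cite{nemirovski:yudin}; see also \cite{blum:kalai}. Averaging over a measure in place of a union bound is the PAC-Bayesian idea, used for lower tails in \cite{oliveira2016}. Binomial bounds on order statistics are used for heavy-tailed empirical processes in \cite{mendelson2016}. Our localization step follows \cite{OT1,OT2}.
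\end{remark}

\subsection{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:setup} gives the assumptions, two deterministic lemmas and the deviation inequality. Section \ref{sec:saa} contains the results on SAA, and Section \ref{sec:remedy} treats the trimmed program. The Appendix proves a standard minimax bound and recalls two inequalities.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[n]:=\{1,\dots,n\}$. A vector $x\in\re^d$ has coordinates $x[l]$, positive and negative parts $x_+$ and $x_-$, and $\ell_1$ norm $\|x\|_1$. A random variable $Z$ has variance $\var[Z]$ and norm $\Lq{Z}{q}:=(\esp|Z|^q)^{1/q}$. The empirical measure of the sample is $\widehat\probn$. The letters $c,C$ denote positive absolute constants, and $c_q,C_q$ denote constants depending only on $q$. Their values may change between occurrences. The accuracy $\epsilon>0$ and the level $\delta\in(0,1)$ are fixed throughout.

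\subsection{Parameters of convex bodies}

A convex body $K\subset\re^d$ is a compact convex set with nonempty interior. Its uniform probability measure is $\lambda_K$. Its \emph{Minkowski asymmetry} is
\[
\rho(K):=\min\{\rho\ge1:\ x_0-(K-x_0)/\rho\subset K\mbox{ for some }x_0\in K\}.
\]
Any such $x_0$ is an interior point. One has $\rho(K)=1$ for centrally symmetric bodies, $\rho(K)=d$ for simplices, and $\rho(K)\le d$ always.

For $\kappa\ge2$, we call $g:K\to\re$ \emph{$\kappa$-steep} on $K$ if
\begin{equation}\label{eq:steep}
\forall x,y\in K,\ \forall s\in[0,1]:\quad g(x)-g((1-s)x+sy)\le\kappa\epsilon s.
\end{equation}
This holds if $g$ is $L$-Lipschitz for some norm and $L\operatorname{diam}(K)\le\kappa\epsilon$.

We use two classical facts. The Rogers--Shephard inequality \cite{rogers:shephard} gives $\vol(K-K)\le4^d\vol(K)$. Gr\"unbaum's inequality \cite{grunbaum} says that a closed halfspace containing the centroid of $K$ has $\lambda_K$-measure at least $1/e$.

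\section{Setup and main tools}\label{sec:setup}

\subsection{The ideal problem and its SAA}

The following conventions hold throughout. The set $Y$ is closed and convex, with nonempty interior (otherwise one works in its affine hull). For $0\le i\le m$, the function $F_i:Y\times\Xi\to\re$ is measurable in $\xi$, and convex and continuous in $x$. The means $f_i$ are finite and continuous. Problem \eqref{problem:ideal} has a solution $x^*$, and the \emph{near-optimal set}
\[
X^\epsilon:=\{x\in Y:h(x)\le\epsilon\},\qquad h:=\max\{f_0-f^*,f_1,\dots,f_m\},
\]
is bounded. Since $h(x^*)=0$, this set is a convex body. We put $\gap(\epsilon):=f^*-\min_{X^\epsilon}f_0$, which is zero when $m=0$.

Since we assume no Slater condition, the sample constraints are slightly relaxed. Define
\[
\widehat X:=\{x\in Y:\widehat F_i(x)\le\epsilon/4\ \ \forall i\in[m]\},\quad
\widehat F^*:=\inf_{\widehat X}\widehat F_0,\quad
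\widehat X^*:=\{x\in\widehat X:\widehat F_0(x)\le\widehat F^*+\epsilon/4\}.
\]
We say that the SAA \emph{succeeds} if its infimum is attained and $\widehat X^*\subset X^\epsilon$.

\subsection{Assumption on the random functions}

Set $D_0(x,\xi):=F_0(x,\xi)-F_0(x^*,\xi)$, and $D_i(x,\xi):=F_i(x,\xi)-f_i(x^*)$ for $i\in[m]$.

\begin{assumption}[Pointwise moments]\label{assump:moments}
There are $q>1$ and $\sigma\ge\epsilon$ such that $\Lq{D_i(x,\xi)}{q}\le\sigma$ for all $x\in X^\epsilon$ and $0\le i\le m$.
\end{assumption}

Nothing beyond integrability is required outside $X^\epsilon$. The objective enters only through increments, so $\sigma$ may shrink with $\epsilon$, which gives fast rates. If $F_i(\cdot,\xi)$ has a Lipschitz modulus in $L^q$, the assumption follows from a moment bound at $x^*$.

\subsection{Assumption on the geometry of the problem}

\begin{assumption}[Steepness]\label{assump:steep}
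The means $f_0,\dots,f_m$ are $\kappa$-steep on $X^\epsilon$.
\end{assumption}

For an unconstrained positive definite quadratic $f_0$ one may take $\kappa=4$, for any Hessian and any $\epsilon$. Some condition of this kind is needed to control \emph{all} SAA solutions. Without it no sample size suffices, even for bounded losses in the plane \cite{feldman}.

\subsection{Deterministic arguments under convexity}

The first lemma turns a lower bound at most points into a lower bound at every point.

\begin{lemma}\label{lem:shrink}
Let $g$ be $\kappa$-steep on a convex body $K$. Let $s:=1/(16\kappa)$ and $x\in K$. For $y\in K$ write $z:=(1-s)x+sy$.
\begin{enumerate}
\item[(a)] If $A,B\subset K$ satisfy $\lambda_K(A)\ge1/2$ and $\lambda_K(B)<s^d/2$, then $z\notin B$ for some $y\in A$.
\item[(b)] If $G$ is convex, $G(y)\le g(y)+\epsilon/12$ and $G(z)\ge g(z)-\epsilon/12$, then $G(x)\ge g(x)-\epsilon/2$.
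\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the set $(1-s)x+sA\subset K$ has measure at least $s^d/2$. For (b), condition \eqref{eq:steep} gives $g(z)\ge g(x)-\kappa\epsilon s$ and $g(y)\le g(x)+\kappa\epsilon$. Hence
\[
(1-s)G(x)\ge G(z)-sG(y)\ge(1-s)g(x)-2\kappa\epsilon s-(1+s)\frac{\epsilon}{12}\ge(1-s)g(x)-\frac\epsilon4.
\]
Divide by $1-s\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $H:Y\to\re$ be convex, with $H(x^*)<\epsilon/2$ and $H\ge h-\epsilon/2$ on $X^\epsilon$. Then $\{H<\epsilon/2\}\subset X^\epsilon$.
\end{lemma}
\begin{proof}
Suppose $H(x)<\epsilon/2$ and $h(x)>\epsilon$. Some $z\in[x^*,x]$ has $h(z)=\epsilon$, and so $H(z)\ge\epsilon/2$. This contradicts the convexity of $H$.
\end{proof}

\subsection{A deviation inequality for random convex functions}

At a single point, a heavy-tailed sample mean has only polynomial tails. The next result shows that, for convex functions, the set where the sample mean is too low is nevertheless exponentially small.

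\begin{proposition}[Proof in \S\ref{ss:problemmas}]\label{prop:deviation}
Let $K\subset\re^d$ be a convex body. Let $D:K\times\Xi\to\re$ be measurable in $\xi$, and convex and continuous in $x$. Suppose that $\Lq{D(x,\xi)}{q}\le\sigma$ for all $x\in K$, where $q>1$. Write $g:=\probn D$, $\widehat D:=\widehat\probn D$ and $\bar q:=\min\{q,2\}$. Fix $\beta\in(0,1)$ and an integer $t$ with $d+\log(1/\beta)\le t\le N$, and set
\begin{equation}\label{eq:u}
u:=C_q\,\sigma\left\{\Big(\frac tN\Big)^{1-1/\bar q}+\frac{d}{\beta^{1/q}N^{1-1/q}}\right\}.
\end{equation}
Then, for every nonrandom probability measure $\nu$ on $K$,
\begin{eqnarray}
\prob\left\{\nu(\widehat D<g-u)\ge e^{-t}/\beta\right\}&\le&3\beta,\label{eq:low}\\
\prob\left\{\nu(\widehat D>g+u)>1/2\right\}&\le&6\beta.\label{eq:up}
\end{eqnarray}
If $q=2$, the same holds with
\begin{equation}\label{eq:ushape}
u:=C\rho(K)\,\sigma\left\{\sqrt{\frac tN}+\sqrt{\frac d{\beta N}}\right\}.
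\end{equation}
\end{proposition}

\section{The sample complexity of SAA}\label{sec:saa}

Recall that $\Lambda=(m+1)/\delta$ and that $\mathsf N_q$ is defined in \eqref{eq:Nq}. The first two theorems form our main result.

\begin{theorem}[Sufficient sample size]\label{thm:upper}
Make Assumptions \ref{assump:moments} and \ref{assump:steep}, and suppose
\begin{equation}\label{eq:Nupper}
N\ge C_q\left\{\Big(\frac\sigma\epsilon\Big)^{\max\{2,q'\}}(d\log\kappa+\log\Lambda)+\Big(\frac{d\sigma}\epsilon\Big)^{q'}\Lambda^{\frac1{q-1}}\right\}.
\end{equation}
Then, with probability at least $1-\delta$, the SAA succeeds and
\begin{equation}\label{eq:value}
\widehat F_0(x^*)-\gap(\epsilon)-\epsilon/2\le\widehat F^*\le\widehat F_0(x^*).
\end{equation}
\end{theorem}

For $q\le2$, the first term in \eqref{eq:Nupper} is at most $1+\log\kappa$ times the second. So $N\ge C_q\mathsf N_q\log\kappa$ is enough for every $q>1$.

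\begin{theorem}[Necessary sample size]\label{thm:lower}
Let $q>1$, $d\ge10\lceil q\rceil^2$, $\sigma\ge24\epsilon$, $\delta\le1/8$ and $0\le m\le e^{d/20}$. Consider the problems that satisfy Assumptions \ref{assump:moments} and \ref{assump:steep} with $\kappa=26$.
\begin{enumerate}
\item[(a)] If $N\le c_q\mathsf N_q$, the SAA fails on one of them with probability greater than $\delta$.
\item[(b)] If $N\le c_q(\sigma/\epsilon)^2(d+\log\Lambda)$, every procedure returns a point outside $X^\epsilon$ with probability greater than $\delta$ on one of them.
\end{enumerate}
\end{theorem}

For finite variance we can say which shapes cause the loss.

\begin{theorem}[The role of asymmetry]\label{thm:shape}
Let $q=2$.
\begin{enumerate}
\item[(a)] Make Assumptions \ref{assump:moments} and \ref{assump:steep}, and let $\rho(X^\epsilon)\le\rho$. The conclusion of Theorem \ref{thm:upper} holds if
\[
N\ge C\,\frac{\sigma^2}{\epsilon^2}\,d\min\{d,\rho^2\}\,(\Lambda+\log\kappa).
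\]
\item[(b)] Let $d\ge20$, $\rho\ge2$, $\sigma\ge8\epsilon$, $\delta\le1/2$ and
\[
N\le\frac{\sigma^2\,d\min\{d,\rho^2\}}{2400\,\epsilon^2\delta}.
\]
There is a two-stage linear program that satisfies both assumptions, with $m=0$, $\kappa=10$ and $\rho(X^\epsilon)\le\rho$, such that $\prob\{\widehat X^*\cap X^\epsilon=\emptyset\}>\delta$.
\end{enumerate}
\end{theorem}

Finally, Assumption \ref{assump:steep} can be dropped if one selects a central solution.

\begin{theorem}[Convexity and moments only]\label{thm:centroid}
Let $m=0$, make Assumption \ref{assump:moments}, and suppose $N\ge C_q\mathsf N_q$. Then, with probability at least $1-\delta$, the bounds \eqref{eq:value} hold and $\widehat X^*$ is a convex body whose centroid lies in $X^\epsilon$.
\end{theorem}

For $m=0$, the proof of Theorem \ref{thm:lower} applies to every selection from $\widehat X^*$. Theorem \ref{thm:centroid} is therefore sharp up to a constant depending on $q$.

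\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:shape}(a)}

Set $K:=X^\epsilon$, $s:=1/(16\kappa)$, $\beta:=1/(15\Lambda)$ and $t:=\lceil d\log(16\kappa)+\log(2/\beta)\rceil$. Then $e^{-t}/\beta\le s^d/2$. Condition \eqref{eq:Nupper} ensures that $t\le N$ and that $u\le\epsilon/12$ in \eqref{eq:u}. If $\rho^2<d$, the hypothesis of Theorem \ref{thm:shape}(a) ensures the same for \eqref{eq:ushape}. If $\rho^2\ge d$, that hypothesis implies \eqref{eq:Nupper}.

Write $g_i:=\probn D_i=f_i-f_i(x^*)$ and $\widehat D_i:=\widehat\probn D_i$. Consider the events
\begin{eqnarray*}
\mathsf{Low}&:=&\{\forall i:\ \lambda_K(\widehat D_i<g_i-u)<s^d/2\},\\
\mathsf{Up}&:=&\{\forall i:\ \lambda_K(\widehat D_i\le g_i+u)\ge1/2\},\\
\mathsf{Opt}&:=&\{\forall i:\ \widehat D_i(x^*)\le u\}.
\end{eqnarray*}
Apply Proposition \ref{prop:deviation} with $\nu=\lambda_K$ for the first two events, and with the point mass at $x^*$ for the third. All three hold with probability at least $1-15(m+1)\beta=1-\delta$. We assume from now on that they do.

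On $\mathsf{Low}\cap\mathsf{Up}$, Lemma \ref{lem:shrink} gives
\begin{equation}\label{eq:uniform}
\forall i,\ \forall x\in X^\epsilon:\quad\widehat D_i(x)\ge g_i(x)-\epsilon/2.
\end{equation}
Let $H:=\max\{\widehat F_0-\widehat F_0(x^*),\widehat F_1,\dots,\widehat F_m\}$. By \eqref{eq:uniform}, $H\ge h-\epsilon/2$ on $X^\epsilon$. By $\mathsf{Opt}$, $H(x^*)\le\epsilon/4$, so $x^*\in\widehat X$. Lemma \ref{lem:local} now gives
\[
\{x\in\widehat X:\widehat F_0(x)\le\widehat F_0(x^*)+\epsilon/4\}=\{H\le\epsilon/4\}\subset X^\epsilon.
\]
This set is nonempty and compact, and it contains $\widehat X^*$. Hence the SAA succeeds. The upper bound in \eqref{eq:value} holds because $x^*\in\widehat X$. The lower bound follows from \eqref{eq:uniform} with $i=0$ at an SAA minimizer.\qed

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:shape}(b)}

Theorem \ref{thm:lower}(b) is standard and is proved in the Appendix. It accounts for the first term of $\mathsf N_q$. For part (a) we may thus assume
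\begin{equation}\label{eq:Nsmall}
N\le c_q(d\sigma/\epsilon)^{q'}\Lambda^{\frac1{q-1}}.
\end{equation}

All examples are built from one integrand. Let $r:=\lceil q\rceil$, $d_0\ge5r^2$, $0<p\le1/N$ and $w:=5rN\epsilon$. A scenario is $\xi=(\zeta,I_1,\dots,I_r)$, where $\zeta$ is Bernoulli$(p)$, the $I_l$ are uniform on $[d_0]$, and all entries are independent. Define
\[
\Phi(x,\xi):=4\epsilon\|x\|_1-w\,\zeta\min_{l\in[r]}x[I_l]\qquad(x\in\re^{d_0}).
\]
The last term is the value of the recourse problem $\min\{-w\zeta z:z\le x[I_l]\ \forall l\}$, so $\Phi$ is convex. Let $\phi$ and $\widehat\Phi$ be its mean and sample mean, and let $\Delta:=\{x\ge0:\|x\|_1\le1\}$.

\begin{lemma}\label{lem:orders}
The following hold.
\begin{enumerate}
\item[(a)] $\phi$ is $5\epsilon$-Lipschitz for $\|\cdot\|_1$, and $3\epsilon\|x\|_1\le\phi(x)\le5\epsilon\|x\|_1$.
\item[(b)] For $x\in\Delta$, $\Lq{\Phi(x,\xi)}{q}\le4\epsilon+wp^{1/q}/d_0$.
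\item[(c)] If $\zeta=1$ in some scenario of the sample, there is $x\in\Delta$ with $\|x\|_1=1$ and $\widehat\Phi(x)\le-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|\min_lx[I_l]-\min_ly[I_l]|\le\sum_l|x[I_l]-y[I_l]|$. So the mean of the recourse term has Lipschitz constant at most $wpr/d_0\le\epsilon$. It vanishes at $0$.

(b) By independence, $\esp[(\min_lx[I_l])^r]\le\esp\prod_lx[I_l]\le d_0^{-r}$. Now use $q\le r$.

(c) Spread $x$ evenly over the components ordered in that scenario. Then $\widehat\Phi(x)\le4\epsilon-w/(rN)=-\epsilon$.
\end{proof}

\paragraph{No stochastic constraints.} Take $d_0=d$, $Y=\Delta$, $F_0=\Phi$ and $p=2\delta/N$. By Lemma \ref{lem:orders}(a), $x^*=0$ and $f_0$ is $10$-steep on $Y$. By Lemma \ref{lem:orders}(b), Assumption \ref{assump:moments} holds if
\[
5r\epsilon N^{1-1/q}(2\delta)^{1/q}/d\le\sigma/2,
\]
and this follows from \eqref{eq:Nsmall}.

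With probability at least $1-e^{-2\delta}>\delta$, some scenario has $\zeta=1$, and then $\widehat F^*\le-\epsilon$. Since $\widehat\Phi$ is positively homogeneous,
\begin{equation}\label{eq:homog}
\forall x\in Y:\quad\widehat\Phi(x)\ge\widehat\Phi(x_+)\ge\|x_+\|_1\widehat F^*\ge\|x\|_1\widehat F^*.
\end{equation}
Every $x\in\widehat X^*$ therefore has $\|x\|_1\ge3/4$ and $f_0(x)\ge9\epsilon/4$. So $\widehat X^*\cap X^\epsilon=\emptyset$.

\paragraph{Stochastic constraints.} Let $m\ge1$, $d_0=\lceil d/2\rceil$ and $d_1=d-d_0$. Choose unit vectors $v_1,\dots,v_m\in\re^{d_1}$ with $\langle v_i,v_k\rangle\le1/2$ for $i\ne k$. These exist because the caps $\{\langle v_i,\cdot\rangle>1/2\}$ of a maximal such family cover the sphere, and each cap has measure at most $e^{-d_1/8}\le e^{-d/20}$ \cite[Lemma 2.2]{ball}.

Let $Y$ be the product of $\Delta$ with the Euclidean unit ball of $\re^{d_1}$. Let $\xi$ consist of $m$ independent copies $\xi^{(i)}$ of the scenario above, with $p=2\delta/(mN)$. Set $F_0:=0$ and
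\[
F_i((x,y),\xi):=\Phi(x,\xi^{(i)})+8\epsilon(\langle v_i,y\rangle-1).
\]
The origin is a solution, and each $f_i$ is $26$-steep on $Y$. Moreover, $\Lq{D_i}{q}\le12\epsilon+wp^{1/q}/d_0\le\sigma$ by \eqref{eq:Nsmall}.

With probability at least $1-e^{-2\delta}>\delta$, some copy $i$ has $\zeta=1$ in some scenario. Take $x$ from Lemma \ref{lem:orders}(c) for that copy. At the point $(x,v_i)$ we have $\widehat F_i\le-\epsilon$, and $\widehat F_k\le4\epsilon-4\epsilon=0$ for $k\ne i$. So this point solves the SAA, although $f_i(x,v_i)\ge3\epsilon$. Theorem \ref{thm:lower}(a) follows.

\paragraph{Prescribed asymmetry.} Let $q=r=2$. Repeat the first example on
\[
Y:=\{x\in\re^d:\|x_+\|_1+\rho\|x_-\|_1\le1\}.
\]
Again $x^*=0$ and $\kappa=10$. If $x\in X^\epsilon$, then $\|x\|_1\le1/3$ and $-x/\rho\in Y$, and so $f_0(-x/\rho)\le5\epsilon/(3\rho)\le\epsilon$. Thus $\rho(X^\epsilon)\le\rho$. From $\min\{a,b\}^2\le a_+b_++a_-^2+b_-^2$ we get, for $x\in Y$,
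\[
\esp\left[(w\zeta\min\{x[I_1],x[I_2]\})^2\right]\le200N\delta\epsilon^2\Big(\frac1{d^2}+\frac2{\rho^2d}\Big)\le\frac{600N\delta\epsilon^2}{d\min\{d,\rho^2\}}\le\frac{\sigma^2}4.
\]
So Assumption \ref{assump:moments} holds. Inequality \eqref{eq:homog} remains valid on this $Y$, and $1-e^{-2\delta}>\delta$ for all $\delta\le1/2$. This proves Theorem \ref{thm:shape}(b).\qed

\subsection{Proof of Theorem \ref{thm:centroid}}

Set $K:=X^\epsilon$, $H:=\widehat F_0-\widehat F_0(x^*)$ and $\eta:=\epsilon/24$. Note that $h=f_0-f^*\ge0$. The body $K^+:=2K-K$ contains $K$ and lies in a translate of $2(K-K)$. Hence $\vol(K^+)\le8^d\vol(K)$.

Let $U\sim\lambda_K$ and $V\sim\lambda_{K^+}$ be independent. Let $Z$ be the point of $[U,V]\cap K$ closest to $V$, and let $\nu$ be its law. Define
\[
A:=\{x\in K:H(x)\le2\eta\},\qquad B:=\{x\in K:H(x)<h(x)-\eta\},\qquad a:=24^{-d}/2.
\]
Take $\beta:=\delta/9$ and $t:=\lceil12d+\log(1/\beta)\rceil$. Our condition on $N$ gives $t\le N$ and $u\le\eta$ in \eqref{eq:u}. Apply \eqref{eq:up} to the uniform measure on $x^*+(K-x^*)/24$, where $h\le\eta$. Apply \eqref{eq:low} to $\nu$. With probability at least $1-\delta$ we obtain
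\begin{equation}\label{eq:AB}
\vol(A)\ge a\vol(K)\qquad\mbox{and}\qquad\nu(B)\le a^216^{-d}/4.
\end{equation}
Assume \eqref{eq:AB}, and put $\mathcal L:=\{x\in Y:H(x)\le6\eta\}$ and $E:=(\mathcal L\cap K^+)\setminus K$.

\emph{Step 1: $E$ is small.} If $U\in A$ and $V\in E$, then $Z\in\mathcal L$ and $h(Z)=\epsilon$, so $Z\in B$. Thus $\nu(B)\ge a\vol(E)/(8^d\vol(K))$. By \eqref{eq:AB}, $\vol(E)\le2^{-d}\vol(A)/4$.

\emph{Step 2: $\mathcal L\subset K^+$.} Otherwise the convex set $\mathcal L\supset A$ contains a boundary point $x$ of $K^+$. For $y\in A\cap\operatorname{int}K$, the point $z=(x+y)/2$ lies in $\mathcal L\cap K^+$. It does not lie in $K$, since $x=2z-y$ would then be interior to $K^+$. So $\vol(E)\ge2^{-d}\vol(A)$, contradicting Step 1.

\emph{Step 3: $H\ge-4\eta$ on $Y$.} Suppose $H(x)<-4\eta$. Then $H<-\eta$ on $(x+A)/2$, so this set lies in $B\cup E$. By Step 1, $\vol(B)\ge\frac342^{-d}\vol(A)$. Since $Z=V$ when $V\in K$, we get $\nu(B)\ge\frac34a16^{-d}$. This contradicts \eqref{eq:AB}.

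Step 3 gives \eqref{eq:value}. As $\widehat X^*=\{H\le\min H+6\eta\}$, it also gives $A\subset\widehat X^*\subset\mathcal L$. By Steps 1 and 2, $\widehat X^*$ is a convex body with at most $1/8$ of its volume outside $K$. If its centroid were outside $K$, some closed halfspace would contain the centroid and miss $K$. This contradicts Gr\"unbaum's inequality.\qed

\subsection{Proofs of the probabilistic estimates}\label{ss:problemmas}

We now prove Proposition \ref{prop:deviation}, keeping its notation. The key fact is that a convex function cannot be very negative at one point without being large in absolute value on a substantial set. We choose the size of that set according to the number of scenarios involved.

\begin{lemma}[Uniform order statistics]\label{lem:order}
Let $k\in[N]$, $v>0$ and $R:=4v\max\{1,d/k\}$. Then
\[
\prob\Big\{\exists x\in K:\ \#\{j:D(x,\xi_j)<-R\}\ge2k-1\Big\}\le2\Big(\frac{e^2N\sigma^q}{k\,v^q}\Big)^k.
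\]
\end{lemma}
\begin{proof}
Let $B$ be the set of $y\in K$ such that $|D(y,\xi_j)|>v$ for at least $k$ indices $j$. By Fubini's theorem, independence and Markov's inequality,
\[
\esp[\lambda_K(B)]\le\binom Nk\Big(\frac\sigma v\Big)^{qk}\le\Big(\frac{eN\sigma^q}{k\,v^q}\Big)^k.
\]
Put $\theta:=\frac12\min\{1,k/d\}$. Then $\theta R=2v$ and $(1-\theta)^{-d}\le e^{2\theta d}\le e^k$.

Suppose $x$ is as in the event. Take any $y\in K$ and let $z:=\theta x+(1-\theta)y$. If $D(x,\xi_j)<-R$ and $D(y,\xi_j)\le v$, convexity gives $D(z,\xi_j)<-v$. So each of the $2k-1$ indices satisfies $|D(y,\xi_j)|>v$ or $|D(z,\xi_j)|>v$. It follows that $y\in B$ or $z\in B$. As this holds for all $y\in K$,
\[
1\le\lambda_K(B)+(1-\theta)^{-d}\lambda_K(B)\le2e^k\lambda_K(B).
\]
The event therefore has probability at most $2e^k\,\esp[\lambda_K(B)]$.
\end{proof}

For $M>0$, the contribution of the very negative values is measured by
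\[
\mathsf S(M):=\sup_{x\in K}\frac1N\sum_{j=1}^N(-D(x,\xi_j)-M)_+.
\]
We bound it in two ways.

\begin{lemma}\label{lem:tail}
Let $M:=4\sigma(2e^3N/t)^{1/\bar q}$. With probability at least $1-2\beta$,
\[
\mathsf S(M)\le C_q\,\sigma\left\{(t/N)^{1-1/\bar q}+d\,\beta^{-1/q}N^{1/q-1}\right\}.
\]
\end{lemma}
\begin{proof}
Let $b:=\beta^{-1/q}$. For $k\in[t]$ set
\[
v_k:=\sigma(2e^2N/k)^{1/q}\,b^{1/k},\qquad R_k:=4v_k\max\{1,d/k\}.
\]
With $v=v_k$, the bound in Lemma \ref{lem:order} equals $2\beta2^{-k}$. So, with probability at least $1-2\beta$, for all $x\in K$ and $k\in[t]$ at most $2k-2$ of the numbers $-D(x,\xi_j)$ exceed $R_k$.

On this event, the $(2k-1)$-th and $2k$-th largest of these numbers are at most $R_k$. Also $R_t\le M$, because $t\ge d$, $\beta^{-1/t}\le e$ and $N\ge t$. Therefore $\mathsf S(M)\le\frac2N\sum_{k<t}R_k$.

Since $b^{1/k}\le\min\{b,1+b/k\}$, we have $\max\{1,d/k\}\,b^{1/k}\le1+db/k$. Hence
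\[
\sum_{k<t}R_k\le8e^2\sigma\left\{\sum_{k<t}(N/k)^{1/\bar q}+d\,b\,N^{1/q}\sum_{k\ge1}k^{-1-1/q}\right\}.
\]
The first sum is at most $C_qN(t/N)^{1-1/\bar q}$, and the second is at most $q+1$.
\end{proof}

\begin{lemma}\label{lem:tailshape}
Let $q=2$, $\sigma':=4\rho(K)\sigma$ and $M:=\sigma'\sqrt{N/t}$. With probability at least $1-\beta$,
\[
\mathsf S(M)\le\sigma'\sqrt{t/N}+4\sigma'\sqrt{(d+1)/(\beta N)}.
\]
\end{lemma}
\begin{proof}
Write $\rho:=\rho(K)$ and let $x_0$ be as in its definition. Let $\Psi(\cdot,\xi)$ be the affine minorant of $D(\cdot,\xi)$ given by the subgradient of least norm at $x_0$. For $x\in K$, the point $x':=x_0-(x-x_0)/\rho$ lies in $K$, and $x=(1+\rho)x_0-\rho x'$. Thus
\[
(1+\rho)D(x_0,\xi)-\rho D(x',\xi)\le\Psi(x,\xi)\le D(x,\xi).
\]
It follows that $\Lq{\Psi(x,\xi)}{2}\le(2\rho+2)\sigma\le\sigma'$.

The functions $\Psi(x,\cdot)$ span a subspace of $L^2(\probn)$ of dimension at most $d+1$. Let $\varepsilon_j$ be independent random signs. Expanding in an orthonormal basis of that subspace and using Cauchy--Schwarz gives
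\[
\esp\sup_{x\in K}\Big|\frac1N\sum_j\varepsilon_j\Psi(x,\xi_j)\Big|^2\le\frac{\sigma'^2(d+1)}N.
\]
The function $\varphi(z):=(-z-M)_+$ is nonincreasing and $1$-Lipschitz, with $\varphi(0)=0$ and $\varphi(z)\le z^2/M$. Therefore
\[
\mathsf S(M)\le\sup_{x\in K}\widehat\probn\varphi(\Psi(x,\cdot))\le\frac{\sigma'^2}M+\sup_{x\in K}\big|(\widehat\probn-\probn)\varphi(\Psi(x,\cdot))\big|.
\]
By Lemma \ref{lem:contraction}, the last supremum has second moment at most $16\sigma'^2(d+1)/N$. Chebyshev's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deviation}]
Take $M$ from Lemma \ref{lem:tail} for \eqref{eq:u}, and from Lemma \ref{lem:tailshape} for \eqref{eq:ushape}. Let $\mathsf{Tail}$ be the event in the corresponding lemma. In both cases $\sigma^{\bar q}\le M^{\bar q}t/N$.

Fix $x\in K$, and let $W$ be the projection of $D(x,\xi)$ onto $[-M,M]$. Then
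\[
\probn W\ge g(x)-\sigma^{\bar q}M^{1-\bar q}\ge g(x)-\frac{Mt}N,\qquad\probn W^2\le\sigma^{\bar q}M^{2-\bar q}\le\frac{M^2t}N.
\]
By Lemma \ref{lem:bernstein}, $\widehat\probn W\ge g(x)-4Mt/N$ with probability at least $1-e^{-t}$. Moreover, $\widehat D(x)\ge\widehat\probn W-\mathsf S(M)$. On $\mathsf{Tail}$ we have $4Mt/N+\mathsf S(M)\le u$. Hence
\begin{equation}\label{eq:pointwise}
\forall x\in K:\quad\prob\big(\mathsf{Tail}\cap\{\widehat D(x)<g(x)-u\}\big)\le e^{-t}.
\end{equation}
The event $\mathsf{Tail}$ does not depend on $x$. Integrating \eqref{eq:pointwise} against $\nu$, applying Markov's inequality and adding $\prob(\mathsf{Tail}^c)\le2\beta$ gives \eqref{eq:low}.

Now fix $x$ and consider $(y,\xi)\mapsto-D(x,\xi)$. This function is constant in $y$, hence convex, so \eqref{eq:pointwise} applies to it with its own event $\mathsf{Tail}$. We get $\prob\{\widehat D(x)>g(x)+u\}\le2\beta+e^{-t}\le3\beta$. Integrating against $\nu$ and applying Markov's inequality gives \eqref{eq:up}.
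\end{proof}

\section{A convex program with sub-Gaussian sample size}\label{sec:remedy}

The SAA fails in our examples because a few scenarios are too favorable. Discarding the smallest values at each point removes them and preserves convexity. Discarding the largest values destroys convexity. However, this is needed only at $x^*$ and only for a few values, so we can afford to convexify afterwards.

Let $Y$ be compact. Let $n$ be a multiple of $4$ with
\begin{equation}\label{eq:n}
n\ge d\log(16\kappa)+4\log(4\Lambda).
\end{equation}
Let $\ell$ be the least positive integer with $(n/\ell)^\ell\ge2\Lambda$. By \eqref{eq:n}, $\ell\le n/4$.

Form $n$ disjoint blocks of $\lfloor N/n\rfloor$ scenarios, and let $G_{i,b}$ be the average of $F_i$ over block $b$. For $J\subset[n]$ with $|J|\le n/4$, let $T_i^J(x)$ be the average of the $n/2$ largest numbers among $G_{i,b}(x)$, $b\notin J$. As for the conditional value-at-risk \cite{rockafellar:uryasev},
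\[
T_i^J(x)=\min_{\alpha\in\re}\Big\{\alpha+\frac2n\sum_{b\notin J}(G_{i,b}(x)-\alpha)_+\Big\}.
\]
So $T_i^J$ is convex in $x$, and it does not increase when $J$ grows.

Let $\widetilde F_i$ be the largest convex function on $Y$ below $\min_{|J|=\ell}T_i^J$. The \emph{trimmed program} is the SAA of Section \ref{sec:setup} with $\widetilde F_i$ in place of $\widehat F_i$. We denote its value by $\widetilde F^*$ and its set of $\epsilon/4$-optimal solutions by $\widetilde X^*$.

This program can be written explicitly. By the perspective formulation of disjunctive programming \cite{balas,ceria:soares},
\[
\widetilde F_i(x)=\min\Big\{\sum_{|J|=\ell}\pi_JT_i^J(x_J/\pi_J):\ \pi_J\ge0,\ \sum_J\pi_J=1,\ x_J\in\pi_JY,\ \sum_Jx_J=x\Big\},
\]
where terms with $\pi_J=0$ are zero. There are at most $4n\Lambda^2$ terms. This is clear for $\ell=1$. For $\ell\ge2$, the minimality of $\ell$ gives
\[
\binom n\ell\le n\Big(\frac{en}{\ell-1}\Big)^{\ell-1}\le n\Big(\frac n{\ell-1}\Big)^{2(\ell-1)}\le4n\Lambda^2.
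\]
If $Y$ is a polytope and the epigraphs of the $F_i(\cdot,\xi)$ have linear programming descriptions, the trimmed program is a linear program.

\begin{theorem}[The trimmed program]\label{thm:remedy}
Let $\sigma\ge\epsilon$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $K=Y$;
\item[(b)] $K=X^\epsilon$ and $n\ge4(d+1)\lceil\log(2\Lambda)/\log(4d+4)\rceil$.
\end{enumerate}
Assume, for $0\le i\le m$, that $f_i$ is $\kappa$-steep on $K$ and that $\var[F_i(x,\xi)]\le\sigma^2$ for all $x\in K$. If $N\ge Cn\sigma^2/\epsilon^2$, then with probability at least $1-\delta$,
\[
\emptyset\ne\widetilde X^*\subset X^\epsilon\qquad\mbox{and}\qquad f^*-\gap(\epsilon)-\epsilon/2\le\widetilde F^*\le f^*+\epsilon/8.
\]
\end{theorem}

With the least admissible $n$, case (a) gives the sample size \eqref{eq:classical}. In case (b), the term $\log\Lambda$ becomes $d\log\Lambda/\log(2d)$. All our lower-bound examples satisfy the hypotheses of case (a). So, for bounded $\kappa$, the trimmed program is minimax optimal in that case, while SAA needs order $d^2\Lambda\sigma^2/\epsilon^2$ scenarios.

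\begin{remark}
Theorem \ref{thm:remedy} bounds the variance of $F_0$ itself, not of its increments. One may first subtract $F_0(x_0,\xi)$ for any known point $x_0$. In case (a), a variance bound on the increments is therefore enough.
\end{remark}

\subsection{Proof of Theorem \ref{thm:remedy}}

Let $\beta:=1/(2\Lambda)$. At each point of $K$ the block averages have variance at most $\tau^2:=\sigma^2/\lfloor N/n\rfloor$. By enlarging $C$, we may make $\tau/\epsilon$ smaller than any given absolute constant.

\begin{lemma}\label{lem:blocks}
Fix $i$. With probability at least $1-\beta$, we have $T_i^J(x)\ge f_i(x)-\epsilon/2$ for all $x\in K$ and all $|J|\le n/4$.
\end{lemma}
\begin{proof}
Let $B$ be the set of $y\in K$ such that $|G_{i,b}(y)-f_i(y)|>\epsilon/12$ for at least $n/8$ blocks. By Chebyshev's inequality and independence,
\[
\esp[\lambda_K(B)]\le2^n(144\tau^2/\epsilon^2)^{n/8}\le e^{-n}.
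\]
Let $s:=1/(16\kappa)$. By \eqref{eq:n} and Markov's inequality, $\lambda_K(B)<s^d/2$ with probability at least $1-\beta$.

On this event, fix $x\in K$. Lemma \ref{lem:shrink}(a) with $A=K\setminus B$ gives $y\notin B$ with $(1-s)x+sy\notin B$. More than $3n/4$ blocks are within $\epsilon/12$ of $f_i$ at both points. By Lemma \ref{lem:shrink}(b), these blocks satisfy $G_{i,b}(x)\ge f_i(x)-\epsilon/2$. More than $n/2$ of them lie outside $J$.
\end{proof}

\begin{lemma}\label{lem:top}
Fix $i$. With probability at least $1-\beta$, we have $\widetilde F_i(x^*)\le f_i(x^*)+\epsilon/8$.
\end{lemma}
\begin{proof}
Let $z_1\ge\dots\ge z_n$ be the numbers $G_{i,b}(x^*)-f_i(x^*)$ in decreasing order. Set $v_k:=\tau\sqrt{2en/k}\,\beta^{-1/(2k)}$. Then
\[
\prob\{z_k>v_k\}\le\binom nk(\tau/v_k)^{2k}\le\beta2^{-k}.
\]
So $z_k\le v_k$ for all $k$, with probability at least $1-\beta$.

For $k>\ell$, the choice of $\ell$ gives $\beta^{-1/(2k)}\le(\sqrt{n/\ell})^{\ell/k}\le1+\sqrt{n\ell}/k$. Taking $J$ to be the $\ell$ largest blocks at $x^*$, we obtain
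\[
\widetilde F_i(x^*)-f_i(x^*)\le\frac2n\sum_{k=\ell+1}^nv_k\le\frac{2\tau\sqrt{2en}}n\sum_{k=\ell+1}^n\Big(\frac1{\sqrt k}+\frac{\sqrt{n\ell}}{k^{3/2}}\Big)\le8\sqrt{2e}\,\tau\le\frac\epsilon8.\qedhere
\]
\end{proof}

Both lemmas hold for all $i$ with probability at least $1-2(m+1)\beta=1-\delta$. We claim that, on this event,
\begin{equation}\label{eq:envelope}
\forall i,\ \forall x\in X^\epsilon:\quad\widetilde F_i(x)\ge f_i(x)-\epsilon/2.
\end{equation}

In case (a), Lemma \ref{lem:blocks} shows that $f_i-\epsilon/2$ is a convex minorant of $\min_{|J|=\ell}T_i^J$ on $Y$. This proves the claim.

In case (b), the integer $\ell_0:=\lceil\log(2\Lambda)/\log(4d+4)\rceil$ satisfies $(n/\ell_0)^{\ell_0}\ge2\Lambda$. So $\ell\le\ell_0$ and $(d+1)\ell\le n/4$. By Carath\'eodory's theorem for convex envelopes \cite[Corollary 17.1.5]{rockafellar}, $\widetilde F_i(x)$ is the infimum of the sums $\sum_{k=0}^d\pi_kT_i^{J_k}(x_k)$. Here $|J_k|=\ell$, and $x=\sum_k\pi_kx_k$ is a convex combination of $d+1$ points of $Y$. The set $J:=\bigcup_kJ_k$ has at most $n/4$ elements, so
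\[
\sum_k\pi_kT_i^{J_k}(x_k)\ge\sum_k\pi_kT_i^J(x_k)\ge T_i^J(x)\ge f_i(x)-\epsilon/2.
\]
Lemma \ref{lem:blocks} is used only at $x$, so the $x_k$ may lie outside $X^\epsilon$. This proves \eqref{eq:envelope}.

By Lemma \ref{lem:top}, $x^*$ is feasible for the trimmed program and $\widetilde F^*\le f^*+\epsilon/8$. The value is finite since $Y$ is compact, so $\widetilde X^*\ne\emptyset$. Let $H:=\max\{\widetilde F_0-f^*,\widetilde F_1,\dots,\widetilde F_m\}$. Then $H(x^*)\le\epsilon/8$, and $H\le3\epsilon/8$ on $\widetilde X^*$. By \eqref{eq:envelope} and Lemma \ref{lem:local}, $\widetilde X^*\subset X^\epsilon$. Taking the infimum over $\widetilde X^*$ in \eqref{eq:envelope} with $i=0$ gives the lower bound on $\widetilde F^*$.\qed

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Put $\tau:=\sigma/(4\sqrt q)$. In both families below, $\kappa=8$ is admissible and $\Lq{D_i}{q}\le8\epsilon+2\tau\sqrt q\le\sigma$ on $Y$. Suppose a procedure returns $\widehat x\in X^\epsilon$ with probability at least $1-\delta$ on all their members.

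\emph{The dimension.} Let $Y=[-1,1]^d$, $F_0(x,\xi)=\langle\xi,x\rangle$ and $F_i=0$ for $i\ge1$. Let $\xi\sim\mathcal N(\theta,\tau^2I/d)$, with $\theta$ uniform on $\{\pm4\epsilon/d\}^d$. Each coordinate with $\theta[l]\,\widehat x[l]\ge0$ adds at least $4\epsilon/d$ to $f_0(\widehat x)-f^*$. So the signs of $-\widehat x$ recover those of $\theta$, with an expected fraction of errors at most $1/4+\delta\le3/8$. The Bayes error for each sign is $\prob\{\mathcal N(0,1)>4\epsilon\sqrt{N/d}/\tau\}$. Hence $N\ge cd\tau^2/\epsilon^2$.

\emph{The constraints and the confidence.} Let $Y=[0,1]^d$, $F_0(x,\xi)=(\xi[0]-4\epsilon)x[1]$ and $F_i(x,\xi)=\xi[i]\,x[1]$. Let $\xi\sim\mathcal N(\theta,\tau^2I)$ in $\re^{m+1}$. If $\theta=0$, the points of $X^\epsilon$ have $x[1]\ge3/4$. If $\theta$ is $8\epsilon$ times a basis vector, they have $x[1]\le1/4$.

Consider the likelihood ratio of the uniform mixture of these $m+1$ alternatives with respect to $\theta=0$. Its second moment is $1+(e^{64N\epsilon^2/\tau^2}-1)/(m+1)$. Cauchy--Schwarz on the event $\{\widehat x[1]\le1/4\}$ shows that this moment is at least $(1-\delta)^2/\delta$. Thus $e^{64N\epsilon^2/\tau^2}\ge\Lambda/2$, and $N\ge c(\tau/\epsilon)^2\log\Lambda$.
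\end{proof}

We end with the two standard inequalities used in \S\ref{ss:problemmas}.

\begin{lemma}[Bernstein's inequality; {\cite[Theorem 2.10]{BLM}}]\label{lem:bernstein}
If $|W|\le M$ and $\probn W^2\le v$, then for all $t>0$,
\[
\prob\left\{\widehat\probn W<\probn W-\sqrt{2vt/N}-Mt/N\right\}\le e^{-t}.
\]
\end{lemma}

\begin{lemma}[Symmetrization and contraction; {\cite[Lemma 6.3 and Theorem 4.12]{LT}}]\label{lem:contraction}
Let $\varphi:\re\to\re$ be $1$-Lipschitz with $\varphi(0)=0$. Let $\Psi(x,\xi)$ be continuous in $x\in K$ and integrable in $\xi$. Then, with independent random signs $\varepsilon_j$,
\[
\esp\sup_{x\in K}\big|(\widehat\probn-\probn)\varphi(\Psi(x,\cdot))\big|^2\le16\,\esp\sup_{x\in K}\Big|\frac1N\sum_{j=1}^N\varepsilon_j\Psi(x,\xi_j)\Big|^2.
\]
\end{lemma}

\end{document}
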